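\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\SD}{\ensuremath{\mathit{SD}}}
\newcommand{\DL}{\ensuremath{\mathit{DL}}}
\newcommand{\PC}{\ensuremath{\mathit{PC}}}
\newcommand{\TU}{\ensuremath{\mathit{TU}_\alpha}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\col}{\operatorname{col}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Downward Lexicographic Efficiency, Positive Share and Strong SD-Participation Are Incompatible under Weak Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized voting rule should be efficient, should ignore no agent, and should make it safe to vote. We show that these goals conflict when preferences may contain ties and there are at least six alternatives. No social decision scheme is downward lexicographically (\DL) efficient, gives positive probability to every agent's first indifference class, and satisfies strong participation with respect to stochastic dominance (\SD). Nor does any \DL-efficient scheme satisfy very strong \SD-participation. Neither anonymity nor neutrality is assumed. The conflict has a definite size: among \DL-efficient schemes that guarantee each of the $n$ agents probability $\alpha/n$ on her first class, the smallest worst-case loss from voting lies between $\alpha/14$ and $\alpha$. Very strong \SD-participation is also incompatible with efficiency for Borda utilities (seven or more alternatives) and for pairwise comparisons (nine or more).
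\end{abstract}

\section{Introduction}

A group that divides probability, time or money among alternatives has three natural aims. The outcome should be \emph{efficient}, every agent should get a \emph{share} of something she likes best, and no agent should be harmed by \emph{participating}. We study these aims for social decision schemes (SDSs), which map ordinal preferences, possibly with ties, to lotteries.

Brandl, Brandt and Hofbauer~\cite{BBH} formalized participation by means of stochastic dominance (\SD). \emph{Strong} \SD-participation says that voting never lowers an agent's expected utility, whichever utility function represents her ranking. \emph{Very strong} \SD-participation also asks for a strict gain whenever there is room for one.

Aziz~\cite{Aziz16} compared these notions with their counterparts for the downward lexicographic (\DL) extension and examined several schemes. He showed that the maximal recursive rule (MR), which is ex post efficient, satisfies very strong \SD-participation, as random serial dictatorship (RSD) does. The two \DL-efficient schemes in his study do worse. Serial dictatorship can ignore an agent completely. Egalitarian simultaneous reservation (ESR) ignores nobody, but it violates strong \SD-participation: in an example with eight alternatives, an agent's vote raises the probability of her worst alternative from $1/9$ to $1/6$.

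One might hope to upgrade MR to \DL-efficiency, or to repair ESR. We show that neither can be done. Table~\ref{tab} summarizes the situation.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccccc}
\toprule
 & RSD & MR & RMEC & Serial dict. & ESR & \TU\\
\midrule
\DL-efficiency & -- & -- & -- & + & + & +\\
Positive share & + & + & + & -- & + & +\\
Strong \SD-participation & + & + & + & + & -- & --\\
\midrule
Very strong \SD-participation & + & + & + & -- & -- & --\\
\bottomrule
\end{tabular}
\caption{RMEC is the rank maximal equal contribution rule~\cite{ALR}, and \TU{} is defined in Section~\ref{sec:sds}. With six or more alternatives, no SDS has all of the first three properties, and none has both the first and the last.}
\label{tab}
\end{table}

\paragraph{Contributions}
Let $m$ be the number of alternatives. All our lower bounds use ties in the preferences, and none assumes anonymity or neutrality.
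\begin{itemize}
\item For $m\ge6$, \DL-efficiency, positive share and strong \SD-participation are incompatible (Theorem~\ref{th:main}). So are \DL-efficiency and very strong \SD-participation (Corollary~\ref{cor:vs}). The proof uses profiles with at most seven agents, each having at most three indifference classes. With at most two classes per agent, or with $m\le3$, these properties are compatible.
\item The violation is large. For $m\ge6$, take any \DL-efficient SDS that gives each of the $n$ agents at least $1/n$ on her first class. Then some agent's vote raises the probability of her worst alternative from $0$ to at least $1/14$. If groups of identical agents get their proportional share, the bound approaches $1/10$ in large electorates. The bound extends to approximately efficient schemes (Theorem~\ref{th:quant}).
\item If the guaranteed share is $\alpha/n$, the lower bound becomes $\alpha/14$. A polynomial-time \DL-efficient scheme with this guarantee has loss at most $\alpha$, so the bound is tight up to a constant factor (Theorem~\ref{th:upper}).
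\item Very strong \SD-participation is also incompatible with efficiency for Borda utilities when $m\ge7$, for any fixed bounded sequence of scores when $m$ is large, and for the pairwise comparison (\PC) extension when $m\ge9$ (Theorems~\ref{th:score} and~\ref{th:pc}).
\end{itemize}

\section{Related Work}

Moulin~\cite{Moulin} showed that deterministic Condorcet-consistent rules can reward abstention. Brandt, Geist and Peters~\cite{BGP} extended this to SDSs and strong \SD-participation. Brandl et al.~\cite{BBH} proved impossibilities for restricted classes of SDSs, such as majoritarian ones. We do not restrict the information that a scheme may use.

MR is due to Aziz~\cite{Aziz13} and ESR to Aziz and Stursberg~\cite{AS}. Aziz, Luo and Rizkallah~\cite{ALR} introduced RMEC, which is ex post efficient and satisfies very strong \SD-participation. They also showed that no scheme with this participation property always stochastically dominates the uniform lottery. For dichotomous preferences, Aziz, Bogomolnaia and Moulin~\cite{ABM} showed that maximizing the Nash product is efficient, gives fair shares, and satisfies very strong \SD-participation.

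Two earlier impossibilities are closest to ours. Brandt, Lederer and Suksompong~\cite[Theorem~3]{BLS} proved that for $m\ge4$ no anonymous and neutral SDS is \PC-efficient and satisfies very strong (in their terms, strict) \PC-participation, even for strict preferences. This rules out \PC-efficiency with very strong \SD-participation for anonymous and neutral schemes. Theorem~\ref{th:pc} removes both symmetry assumptions from that consequence, at the price of ties and more alternatives. Brandl, Brandt, Peters and Stricker~\cite{BBPS} proved that efficiency, strategyproofness and positive share are incompatible for dichotomous preferences, which settled a conjecture of Bogomolnaia, Moulin and Stong~\cite{BMS}. Theorem~\ref{th:main} is a counterpart in which agents can only abstain.

Our proofs move probability from one diagonal of a rectangle of alternatives to the other. This move is familiar from examples showing that RSD is inefficient~\cite{ABB,BMS}. The new ingredient is a counting argument over the ways in which a scheme can make such moves unavailable.

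\section{Preliminaries}

Fix a set $A$ of $m$ alternatives. A \emph{profile} $R$ assigns a complete and transitive relation $\succsim_i$ on $A$ to each agent $i$ in a finite non-empty set $N\subset\mathbb N$, and we put $n=|N|$. We describe $\succsim_i$ by listing its indifference classes $E_i^1,\dots,E_i^{k_i}$ from best to worst, and set $E_i^\ell=\emptyset$ for $\ell>k_i$. Agent $i$ is \emph{dichotomous} if $k_i=2$. An SDS $f$ maps every profile to a lottery over $A$. For $p\in\mathbb R^A$ and $S\subseteq A$, we write $p(S)=\sum_{x\in S}p(x)$.

We use four ways of extending $\succsim_i$ to lotteries.
\begin{itemize}
\item $q\succsim_i^{\SD}p$ if $q(E_i^1\cup\dots\cup E_i^\ell)\ge p(E_i^1\cup\dots\cup E_i^\ell)$ for all $\ell$.
\item $q\succsim_i^{\DL}p$ if the vector $(q(E_i^\ell))_\ell$ is lexicographically at least $(p(E_i^\ell))_\ell$.
\item $q\succsim_i^{\PC}p$ if $\sum_{x\succ_i y}\bigl(q(x)p(y)-p(x)q(y)\bigr)\ge0$.
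\item Given scores $u_1>u_2>\cdots$, we have $q\succsim_i^{u}p$ if $\sum_\ell u_\ell\,q(E_i^\ell)\ge\sum_\ell u_\ell\,p(E_i^\ell)$. By \emph{Borda utilities} we mean equally spaced scores.
\end{itemize}
Under each of them, an agent is indifferent between two lotteries that give each of her classes the same probability.

\begin{example}
An agent with the list $\{a\},\{b\},\{c\}$ strictly \DL-prefers $\frac12a+\frac12c$ to $b$. The two lotteries are \SD-incomparable. Our proofs rest on gambles of this kind.
\end{example}

\paragraph{Efficiency}
For an extension $\mathcal E$, a lottery $q$ \emph{$\mathcal E$-dominates} $p$ if $q\succsim_i^{\mathcal E}p$ for all $i\in N$, strictly for some $i$. An SDS is \emph{$\mathcal E$-efficient} if its outcome is never $\mathcal E$-dominated. The \emph{waste} $\omega(f)$ is the supremum of
\[ q(E_i^1)-f(R)(E_i^1) \]
over all profiles $R$, agents $i$, and lotteries $q$ with $q\succsim_j^{\DL}f(R)$ for all $j\in N$. A \DL-efficient SDS has waste $0$.

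\paragraph{Shares}
Let $0<\alpha\le1$. An SDS $f$ satisfies
\begin{itemize}
\item \emph{positive share} if $f(R)(E_i^1)>0$ for all $R$ and $i$;
\item \emph{dichotomous positive share} if this holds whenever $i$ is dichotomous;
\item \emph{$\alpha$-fair share} if $f(R)(E_i^1)\ge\alpha/n$ for all $R$ and $i$;
\item \emph{$\alpha$-unanimous share} if $f(R)(E_i^1)\ge\alpha k/n$ whenever $i$ is one of $k$ agents with identical preferences.
\end{itemize}
For $\alpha=1$, the last two are the usual fair share conditions~\cite{ABM,BMS}, applied to first classes.

\section{Participation}

For a profile $R$ with $n\ge2$, let $R_{-i}$ be the profile without agent $i$. The following conditions are required for all such $R$ and $i$. The first two are from~\cite{BBH}, and the third is a weak form of pessimistic participation (see~\cite{BGP}).
\begin{itemize}
\item \emph{Strong \SD-participation}: $f(R)\succsim_i^{\SD}f(R_{-i})$.
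\item \emph{Very strong \SD-participation}: in addition, the preference is strict unless $f(R_{-i})(E_i^1)=1$.
\item \emph{Worst-class participation}: if $f(R_{-i})(E_i^{k_i})=0$, then $f(R)(E_i^{k_i})=0$.
\end{itemize}
The \emph{loss} $\lambda(f)$ is the supremum of $f(R_{-i})(U)-f(R)(U)$ over all $R$, $i$ and sets $U=E_i^1\cup\dots\cup E_i^\ell$. It is the most expected utility that an agent with utilities in $[0,1]$ can lose by voting. Strong \SD-participation is equivalent to $\lambda(f)=0$.

\begin{fact}\label{f:imp}
Strong \SD-participation implies worst-class participation. Very strong \SD-participation implies dichotomous positive share on all profiles with at least two agents.
\end{fact}

\begin{proof}
A weak \SD-improvement cannot raise the probability of the last class. For the second claim, let $i$ be dichotomous. Either $f(R_{-i})(E_i^1)=1=f(R)(E_i^1)$, or $f(R)(E_i^1)>f(R_{-i})(E_i^1)\ge0$.
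\end{proof}

None of our lower bounds uses a profile with a single agent.

\section{Social Decision Schemes}\label{sec:sds}

We describe two schemes that we use to show how far the lower bounds reach.

\subsection{Rank Maximal Equal Contribution}

The \emph{rank vector} $r(x)\in\mathbb R^m$ of an alternative $x$ has $\ell$-th coordinate $|\{i: x\in E_i^\ell\}|$. Vectors are always compared lexicographically. This order is preserved by addition and by multiplication with positive numbers. Under RMEC~\cite{ALR}, each agent $i$ spreads probability $1/n$ evenly over the alternatives that maximize $r$ within $E_i^1$.

\begin{fact}\label{f:rank}
If $q$ \DL-dominates $p$ and $d=q-p$, then $d(E_i^1)\ge0$ for all $i$, and $\sum_x d(x)\,r(x)>0$.
\end{fact}

\begin{proof}
The first claim follows from the definition of \DL. The $\ell$-th coordinate of the sum is $\sum_i d(E_i^\ell)$. At the least $\ell$ for which some term $d(E_i^\ell)$ is non-zero, every non-zero term is positive.
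\end{proof}

\subsection{The Top-Up Rule}

Fix $0<\alpha\le1$, break all ties by a fixed order on $A$, and number the agents $1,\dots,n$. Let $v(R)$ maximize $r$ over $A$, and put $M=r(v(R))$. Starting from $s_0=r$, do the following for $j=1,\dots,n$.
\begin{enumerate}
\item Let $t_j$ maximize $s_{j-1}$ within $E_j^1$, and put $\mu_j=M-s_{j-1}(t_j)$.
\item Put $s_j(x)=s_{j-1}(x)+\mu_j$ for $x\in E_j^1$, and $s_j(x)=s_{j-1}(x)$ otherwise.
\end{enumerate}
Thus each agent tops up her first class until one of its members ties for the lead. The \emph{top-up rule} returns the lottery
\[ \TU(R)=(1-\alpha)\,v(R)+\frac{\alpha}{n}\sum_{j=1}^n t_j . \]
The idea of raising agents' weights until new maximizers appear comes from the sequential utilitarian rule for dichotomous preferences~\cite{BBPS}. Here the weights are vectors.

\section{Limits of Participation in Efficient Social Decision Schemes}

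\subsection{The Impossibility}

Let $m\ge6$. Arrange six of the alternatives, called \emph{cells}, in a grid:
\[ \begin{matrix} a_1&a_2&a_3\\ b_1&b_2&b_3 \end{matrix} \]
The two rows and three columns are the five \emph{lines}. For a cell $z$, let $\row(z)$ and $\col(z)$ be the lines through $z$, and let $O(z)$ be the set of cells on neither. We use two kinds of agents:
\begin{align*}
\text{a \emph{line agent} for a line $L$}:&\quad L,\ A\setminus L\\
\text{the \emph{gambler} $g_z$ for a cell $z$}:&\quad O(z),\ A\setminus(O(z)\cup\{z\}),\ \{z\}.
\end{align*}
Fix $k\ge1$, and let $B$ be a profile with $k$ line agents for each line. The line agents and the gamblers have distinct names, fixed once and for all, so anonymity will not be needed. Let $R^z$ be $B$ together with $g_z$, and let $R^{zw}$ be $B$ together with $g_z$ and $g_w$.

Let $p$ be a lottery, and take cells $x\in\row(z)\setminus\{z\}$ and $y\in\col(z)\setminus\{z\}$ with $\varepsilon=\min\{p(x),p(y)\}>0$. Let $o\in O(z)$ be the cell in the column of $x$ and the row of $y$. The \emph{swap of $x,y$ towards $z$} replaces $p$ by $p+\varepsilon(z+o-x-y)$.

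\begin{fact}\label{f:swap}
The swap of $x,y$ towards $z$
\begin{enumerate}
\item preserves the class probabilities of every line agent;
\item changes the class probabilities of $g_z$ by $(\varepsilon,-2\varepsilon,\varepsilon)$;
\item preserves the class probabilities of $g_w$ if $w\in\row(z)\setminus\{z,x\}$.
\end{enumerate}
\end{fact}

\begin{proof}
Each line contains as many of $x,y$ as of $z,o$, which gives (i). Part (ii) is read off the list of $g_z$. For (iii), $x$ and $z$ lie in $\row(w)\setminus\{w\}$, so both are in the middle class of $g_w$. The cells $y$ and $o$ lie on neither line through $w$, so both are in her first class.
\end{proof}

\begin{example}
For $m=6$, the two gamblers in $R^{a_1a_2}$ are
\begin{align*}
g_{a_1}:&\quad\{b_2,b_3\},\{a_2,a_3,b_1\},\{a_1\}\\
g_{a_2}:&\quad\{b_1,b_3\},\{a_1,a_3,b_2\},\{a_2\}.
\end{align*}
Moving equal amounts from $a_3,b_1$ to $a_1,b_3$ is a strict \DL-improvement for $g_{a_1}$, and all other agents are indifferent.
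\end{example}

The next lemma holds for every SDS.

\begin{lemma}\label{lem}
Let $m\ge6$ and $k\ge1$, and let $f$ be an SDS with waste $\omega$. There are distinct cells $z,w$ and a line $L$ such that, with $p=f(R^{zw})$,
\[ f(R^w)(z)\le\omega,\qquad f(R^z)(w)\le\omega,\qquad p(L)\le p(z)+p(w)+\omega . \]
\end{lemma}

\begin{proof}
We first claim that each cell $z$ lies on a line $L(z)$ all of whose other cells have probability at most $\omega$ in $f(R^z)$. Otherwise there are $x\in\row(z)\setminus\{z\}$ and $y\in\col(z)\setminus\{z\}$, both of probability greater than $\omega$. By Fact~\ref{f:swap}, swapping them towards $z$ leaves the line agents indifferent and adds more than $\omega$ to the first class of $g_z$. This contradicts the definition of $\omega$.

There are six cells and five lines, so $L(z)=L(w)$ for some $z\ne w$. Both cells lie on this line, which gives the first two inequalities.

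If the common line is a column, it equals $\{z,w\}$ and we take it as $L$. Otherwise it is a row $\{z,w,x\}$. Write $\col(z)=\{z,y\}$. Suppose that $p(x)$ and $p(y)$ both exceed $\omega$, and swap $x,y$ towards $z$. By Fact~\ref{f:swap}, the line agents and $g_w$ are indifferent, while the first class of $g_z$ gains more than $\omega$. This is again a contradiction. So either $p(x)\le\omega$ and we take $L=\row(z)$, or $p(y)\le\omega$ and we take $L=\col(z)$.
\end{proof}

\begin{theorem}\label{th:main}
For $m\ge6$, no SDS satisfies \DL-efficiency, dichotomous positive share and worst-class participation, even on profiles with at most seven agents and at most three classes per agent. In particular, no SDS satisfies \DL-efficiency, positive share and strong \SD-participation.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem} with $k=1$ and $\omega=0$. Its proof uses only profiles of the stated kind. Removing $g_z$ from $R^{zw}$ gives $R^w$, where her last class $\{z\}$ has probability $0$. Worst-class participation yields $p(z)=0$, and in the same way $p(w)=0$. Hence $p(L)=0$, although $L$ is the first class of a dichotomous agent in $R^{zw}$.
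\end{proof}

Together with Fact~\ref{f:imp}, this gives an impossibility with only two axioms.

\begin{corollary}\label{cor:vs}
For $m\ge6$, no \DL-efficient SDS satisfies very strong \SD-participation.
\end{corollary}

\begin{remark}
Aziz~\cite{Aziz16} asked for a \DL-efficient SDS with very strong \DL-participation, which is defined as above with \DL{} in place of \SD. The two extensions agree for dichotomous agents, so the proof of Fact~\ref{f:imp} applies to such a scheme. By Theorem~\ref{th:main}, any such scheme violates strong \SD-participation when $m\ge6$.
\end{remark}

\subsection{The Size of the Violation}

Theorem~\ref{th:main} concerns only which probabilities are zero. With explicit shares, the same construction gives a trade-off between loss and waste.

\begin{theorem}\label{th:quant}
Let $m\ge6$ and $0<\alpha\le1$.
\begin{enumerate}
\item If $f$ satisfies $\alpha$-fair share, then $2\lambda(f)+3\omega(f)\ge\alpha/7$. If $f$ is also \DL-efficient, then in some profile with seven agents, one agent's vote raises the probability of her unique worst alternative from $0$ to at least $\alpha/14$.
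\item If $f$ satisfies $\alpha$-unanimous share, then $2\lambda(f)+3\omega(f)\ge\alpha/5$. If $f$ is also \DL-efficient, then for every $k\ge1$, in some profile with $5k+2$ agents, one agent's vote raises the probability of her unique worst alternative from $0$ to at least $\alpha k/(10k+4)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem}, with $k=1$ in case (i) and any $k$ in case (ii). The line $L$ is the first class of $k$ identical agents out of $5k+2$, so
\begin{equation}\label{eq}
\frac{\alpha k}{5k+2}\le p(L)\le p(z)+p(w)+\omega(f).
\end{equation}
The definition of the loss, applied to $g_z$ and $U=A\setminus\{z\}$, gives
\[ p(z)\le f(R^w)(z)+\lambda(f)\le\omega(f)+\lambda(f). \]
The same bound holds for $p(w)$. Hence $\alpha k/(5k+2)\le2\lambda(f)+3\omega(f)$, and in case (ii) we let $k\to\infty$.

If $f$ is \DL-efficient, then $\omega(f)=0$ and $f(R^w)(z)=f(R^z)(w)=0$. By~\eqref{eq}, one of $p(z)$ and $p(w)$ is at least $\alpha k/(10k+4)$.
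\end{proof}

\begin{remark}
At the other end of the trade-off, every SDS with strong \SD-participation and $1$-unanimous share has waste at least $1/5$ when $m\ge6$. No variant of RSD, MR or RMEC that keeps these two properties can have less.
\end{remark}

Next we show that the linear dependence of the loss on $\alpha$ is correct.

\begin{theorem}\label{th:upper}
For all $m$ and $0<\alpha\le1$, the rule \TU{} is \DL-efficient, satisfies $\alpha$-unanimous share, and has loss at most $\alpha$. For rational $\alpha$ it is computable in polynomial time.
\end{theorem}

\begin{proof}
The share guarantee holds because $t_j\in E_j^1$ for each $j$. All coordinates of the vectors $s_j(x)$ are integers with $O(n)$ bits, so the running time is polynomial.

For efficiency, we show by induction that $s_j(x)\le M$ for all $x$. This holds for $j=0$. If it holds for $j-1$, then $\mu_j\ge0$, and each $x\in E_j^1$ has $s_j(x)\le s_{j-1}(t_j)+\mu_j=M$. The other values do not change. Values never decrease, so a value that reaches $M$ stays there. Hence $s_n=M$ on the support of $p=\TU(R)$.

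Suppose that $q$ \DL-dominates $p$, and let $d=q-p$. By Fact~\ref{f:rank},
\[ \sum_x q(x)s_n(x)-M=\sum_x d(x)s_n(x)=\sum_x d(x)r(x)+\sum_j d(E_j^1)\,\mu_j>0 . \]
This contradicts $s_n\le M$.

For the loss, fix an agent $i$, and let $v=v(R)$ and $v'=v(R_{-i})$. Write $r=r'+e$, where $r'$ is the rank vector in $R_{-i}$ and $e(x)$ is the $\ell$-th unit vector for $x\in E_i^\ell$. From $r(v)\ge r(v')$ and $r'(v')\ge r'(v)$ we get $e(v)\ge e(v')$, that is, $v\succsim_i v'$. So for every $U=E_i^1\cup\dots\cup E_i^\ell$,
\[ \TU(R)(U)\ge(1-\alpha)\mathbf 1[v\in U]\ge(1-\alpha)\mathbf 1[v'\in U]\ge\TU(R_{-i})(U)-\alpha. \qedhere \]
\end{proof}

\begin{corollary}
Let $m\ge6$. The infimum of the loss over \DL-efficient SDSs lies in $[\alpha/14,\alpha]$ under $\alpha$-fair share, and in $[\alpha/10,\alpha]$ under $\alpha$-unanimous share. Under positive share the infimum is $0$ and is not attained.
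\end{corollary}

\subsection{The Assumptions Are Needed}

Table~\ref{tab} shows that any two of the three axioms in Theorem~\ref{th:main} are compatible. Ties are needed as well. For strict preferences, random dictatorship satisfies positive share and very strong \SD-participation~\cite{BBH}. It is also \DL-efficient, since a dominating lottery could not take probability from anyone's first choice, and these choices carry all the probability.

Three classes are needed because \DL{} and \SD{} coincide for agents with at most two. On that domain, any scheme maximizing $\prod_i p(E_i^1)$ is efficient and satisfies $1$-fair share and very strong \SD-participation~\cite{ABM}. Finally, some lower bound on $m$ is needed.

\begin{theorem}
For $m\le3$, RMEC satisfies \DL-efficiency, $1$-unanimous share and very strong \SD-participation.
\end{theorem}

\begin{proof}
The last two properties hold for all $m$~\cite[Propositions 2 and 5]{ALR}. Suppose that $q$ \DL-dominates the outcome $p$, and let $d=q-p$. Since $m\le3$, the vector $d$ has exactly one positive entry or exactly one negative entry.

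Take any $x$ with $d(x)<0$. Then $p(x)>0$, so $x$ maximizes $r$ within $E_i^1$ for some agent $i$. In both cases, $d(E_i^1)\ge0$ forces $E_i^1$ to contain every $y$ with $d(y)>0$. Thus $r(y)\le r(x)$ whenever $d(x)<0<d(y)$. As $d(A)=0$, it follows that $\sum_x d(x)r(x)\le0$, contradicting Fact~\ref{f:rank}.
\end{proof}

\subsection{Other Refinements of Stochastic Dominance}

The impossibility does not depend on the extreme attitude to risk that \DL{} expresses. It is enough that agents accept one even gamble.

\begin{theorem}\label{th:score}
Let $u_1>u_2>\cdots$ satisfy $u_1-u_\ell>u_\ell-u_{\ell+1}$ for some $\ell\ge2$, and let $m\ge\ell+4$. No $u$-efficient SDS satisfies dichotomous positive share and worst-class participation, and none satisfies very strong \SD-participation.
\end{theorem}

\begin{proof}
Choose $\ell-2$ alternatives outside the grid. In each gambler's list, take them out of the middle class and insert them as singleton classes directly after the first class. Now $O(z)$ is the first class of $g_z$, the other cells except $z$ are in her $\ell$-th class, and $\{z\}$ is her last class, at position $\ell+1$.

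Parts (i) and (iii) of Fact~\ref{f:swap} are unaffected. A swap towards $z$ changes the expected score of $g_z$ by $\varepsilon(u_1-2u_\ell+u_{\ell+1})>0$. So each of the two swaps in the proof of Lemma~\ref{lem}, read with $\omega=0$, would contradict $u$-efficiency. The conclusion of the lemma therefore holds with $\omega=0$, and we finish as in Theorem~\ref{th:main} and Corollary~\ref{cor:vs}.
\end{proof}

Borda utilities meet the hypothesis with $\ell=3$. Every bounded sequence of scores meets it for some $\ell$, because $u_\ell-u_{\ell+1}\to0$.

Under \PC, whether an agent accepts a gamble depends on the lottery she starts from. We use participation to control that lottery.

\begin{theorem}\label{th:pc}
For $m\ge9$, no \PC-efficient SDS satisfies dichotomous positive share and strong \SD-participation, and none satisfies very strong \SD-participation.
\end{theorem}

\begin{proof}
By Fact~\ref{f:imp}, it suffices to rule out a \PC-efficient $f$ with strong \SD-participation and with dichotomous positive share on profiles of at least two agents. Use a $3\times3$ grid with one line agent for each of its six lines. Define $O(z)$, $g_z$, $B$, $R^z$, $R^{zw}$ and swaps as before. Fact~\ref{f:swap} holds with the same proof, and every line has positive probability in each of these profiles.

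Suppose that $p$ gives the classes of $g_z$ probabilities $(\pi_1,\pi_2,\pi_3)$, and that $q$ arises from $p$ by a swap towards $z$. The sum that defines her \PC-comparison of $q$ with $p$ equals
\[ \varepsilon\bigl[(\pi_2+\pi_3)-2(\pi_3-\pi_1)-(\pi_1+\pi_2)\bigr]=\varepsilon(\pi_1-\pi_3). \]
So she strictly prefers the swap exactly when $p(O(z))>p(z)$.

Let $p_0=f(B)$, and call a cell $z$ \emph{bad} if $p_0(O(z))\le p_0(z)$. Suppose that two bad cells $z,z'$ share no line. Then
\[ p_0(z)\ge p_0(O(z))\ge p_0(z')\ge p_0(O(z'))\ge p_0(z), \]
so all cells of $O(z)\cup O(z')$ other than $z,z'$ have probability $0$. The row containing neither $z$ nor $z'$ consists of such cells, which is impossible. Hence any two bad cells share a line, and so all bad cells lie on one line. Deleting such a line leaves six cells that are not bad, and only five lines pass through them.

For each of these six cells $z$, strong \SD-participation gives
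\[ f(R^z)(O(z))\ge p_0(O(z))>p_0(z)\ge f(R^z)(z). \]
Any swap towards $z$ would therefore \PC-dominate $f(R^z)$. So $z$ lies on a line $L(z)$ whose other cells have probability $0$ in $f(R^z)$. Two of the six cells, say $z$ and $w$, have $L(z)=L(w)$. After transposing the grid if necessary, this line is a row $\{z,w,x\}$.

Let $p=f(R^{zw})$. Strong \SD-participation gives $p(z)=p(w)=0$. Since all lines have positive probability, $p(x)>0$, and $p(y)>0$ for some $y\in\col(z)\setminus\{z\}$. Moreover, $\col(w)\setminus\{w\}\subseteq O(z)$, so $p(O(z))>0=p(z)$. Thus $g_z$ strictly prefers the swap of $x,y$ towards $z$, while $g_w$ and the line agents are indifferent. This contradicts \PC-efficiency.
\end{proof}

\section{Conclusions}

We have shown that the shortcomings of MR, ESR and serial dictatorship recorded in~\cite{Aziz16} are instances of one impossibility. With ties and at least six alternatives, every SDS gives up \DL-efficiency, positive share or strong \SD-participation. For \DL-efficient schemes, the unavoidable loss from voting is proportional to the fraction $\alpha$ of the fair share that is guaranteed, up to a constant factor.

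We have not determined the exact constant, or whether Theorem~\ref{th:main} holds for four or five alternatives. Our arguments also do not apply to \SD-efficiency, because a swap is not an \SD-improvement for the gambler. This suggests the following question: is there an \SD-efficient SDS that satisfies $1$-fair share and strong \SD-participation?

\end{document}
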